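\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\E}{E}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On Secrecy Criteria for Wiretap Networks\\ with Randomized Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete memoryless networks in which several sources, each with private randomness, send independent messages that must be jointly hidden from an adversary. Jalali and Ho showed that weak and strong secrecy lead to the same capacity region in such networks. We first prove that this region is also achieved under \emph{erasure secrecy}: outside an event of exponentially small probability, every sink decodes correctly and the adversary's observation has exactly the same distribution for all messages. This implies semantic security with vanishing maximal error. The equivalence also holds against an adversary that jams the network and moves its taps according to its past observations, with no cost constraint on its actions. We then consider all leakage measures that cannot increase when the observation is processed or messages are discarded, and determine exactly which of them give the weak secrecy region in every network. In particular, such a measure costs no rate in any network if and only if it costs no rate on the binary erasure wiretap channel with erasure probability one half.
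\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a discrete memoryless network (DMN) whose sources send independent messages to arbitrary sets of sinks while an adversary listens. The achievable rates depend, at least in principle, on what it means for the adversary to learn little. This paper asks how far that requirement can be tightened before the capacity region shrinks.

Several notions of secrecy are in use. Let $M$ denote the messages, $\Zv$ the adversary's observation, and $n$ the blocklength. With $M$ uniform, weak secrecy asks that $I(M;\Zv)/n\to0$, and strong secrecy asks that $I(M;\Zv)\to0$. Semantic security asks that $I(M;\Zv)\to0$ under the worst distribution of $M$. Other criteria use R\'enyi information, maximal leakage \cite{IWK} or likelihood ratios. The most demanding is Shannon's perfect secrecy \cite{Shannon49}, in which $M$ and $\Zv$ are independent.

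For a single wiretap channel, the weak secrecy capacity was found in \cite{Wyner,CK}. Maurer and Wolf \cite{MW} proved that strong secrecy is available at the same rate. Semantic security was brought to this setting in \cite{BTV}, and further criteria were compared in \cite{BL,GW}. Criteria based on R\'enyi divergence were studied in \cite{YT}. Each of these works treats particular measures of leakage.

For general DMNs no computable capacity formula is known, so an equivalence is proved by converting one kind of code into another. Jalali and Ho \cite{JH} extended the extractor argument of \cite{MW} to show that the weak and strong secrecy regions coincide. Their adversary is passive and observes a fixed set of nodes, and their conversion uses private randomness at the sources. A similar equivalence for wireline networks with shared keys appears in \cite{MGA}, which also obtains perfect secrecy when codes are restricted to be linear. Semantically secure codes for the multiple-access wiretap channel are given in \cite{FBS}.

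Recently, Boche, Cai, Chen and Geitz \cite{BCCG} considered point-to-point arbitrarily varying wiretap channels. They proved that strong secrecy with average error and semantic security with maximal error have the same capacity. Their general theorem needs the number of jamming strategies to be less than doubly exponential in $n$. They leave open the case in which the jammer and the eavesdropper are one party, so that the jamming may depend on what has been overheard.

This paper strengthens the theorem of \cite{JH} and then finds its limit. Throughout, alphabets are finite, the sources have private randomness, and all messages are hidden jointly. Theorem~\ref{thm:main} shows that every rate achievable with weak secrecy and small average error is achievable with erasure secrecy. Under this criterion the maximal error probability is exponentially small. Moreover, the adversary's observation can be simulated \emph{exactly} from the output of a channel that erases the entire message tuple, except with exponentially small probability. The theorem allows an infinite family of channel laws, and an adversary whose actions depend on its strictly past observations and are subject to no cost constraint. For such adversaries it answers the question of \cite{BCCG}, and it does so for every network.

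We next call a function of the adversary's channel a leakage measure if it cannot increase when the output is processed or inputs are discarded. Theorems~\ref{thm:inner} and~\ref{thm:outer} characterize the measures whose capacity region equals the weak secrecy region in every network. The test is a channel that discloses a slightly noisy copy of one of $K$ messages with probability about $p$, and otherwise discloses nothing. The measure must tend to zero when $p=K^{-c}$, for every $c>0$, and it must not vanish identically for any fixed $p$. It follows that one channel decides whether a measure costs rate: if it costs none on the binary erasure wiretap channel, it costs none in any network.

The plan of repeating a weakly secure code and sending error-correcting information in the clear comes from \cite{MW,JH}. In place of extractors, we encode the messages in the increments of a random walk with small-bias steps. The steps are a systematic form of a construction in \cite{AGHP}, and the mixing estimate is the usual one for expander walks \cite{AKS,INW}. Related ideas are small-bias masking \cite{DS} and storing a secret in pieces that leak separately \cite{DDV}. Erasure secrecy is expressed through the classical Doeblin coefficient \cite{MS}. Simulation of leakage from erasures appears in side-channel analysis \cite{DDF}, and pointwise estimates of the eavesdropper's distribution appear in soft covering by random codebooks \cite{GCP}.

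Section~\ref{sec:notation} fixes notation and collects the standard tools. Section~\ref{sec:DMN} describes the model and states the equivalence of weak and erasure secrecy. Section~\ref{sec:wired} applies it to noiseless wiretap networks. Section~\ref{sec:measures} treats general leakage measures, and Section~\ref{sec:conclusion} concludes. Theorem~\ref{thm:main} is proved in Appendix~A.

\section{Notation and definitions}\label{sec:notation}

\subsection{Notation}

Logarithms are to base two, and $[1:K]\triangleq\{1,\ldots,K\}$. Bit strings are added modulo two, and $\langle\cdot,\cdot\rangle$ is their inner product modulo two. The identity matrix is $\mathbf I$ and the all-ones matrix is $\mathbf J$.

A channel $W(z|m)$ has finite input and output sets. Its output distribution under a uniform input is $\bar W$, and its information density is
\[
\imath(m;z)\triangleq\log\frac{W(z|m)}{\bar W(z)}.
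\]
If $W$ has $N$ inputs, then $\imath(m;z)\le\log N$.

\subsection{Disclosure probability}

The disclosure probability of a channel is one minus its Doeblin coefficient:
\[
d(W)\triangleq1-\sum_z\min_mW(z|m).
\]
For $p\in(0,1)$, we have $d(W)\le p$ if and only if
\begin{equation}\label{eq:split}
W(z|m)=(1-p)Q(z)+p\,\tilde W(z|m)
\end{equation}
for some distribution $Q$ and some channel $\tilde W$. (For the forward direction, take $Q$ proportional to $\min_mW(\cdot|m)$.) Thus $W$ is a degraded version of the channel that erases its input with probability $1-p$. In particular, for every input distribution,
\begin{equation}\label{eq:semantic}
I(M;Z)\le d(W)H(M).
\end{equation}
Small mutual information does not make $d(W)$ small. A channel that outputs a uniformly chosen symbol different from its input has capacity $\log\frac N{N-1}$, but its disclosure probability is one.

\subsection{Small-bias walks}

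A random string $E$ is $\lambda$-biased if $|\E(-1)^{\langle c,E\rangle}|\le\lambda$ for every $c\ne0$. Identify $\{0,1\}^w$ linearly with the field of $2^w$ elements. For $k\ge2w$ and $a,b\in\{0,1\}^w$, define
\[
G_k(a,b)\triangleq\big(\langle a,b\rangle,\langle a^2,b\rangle,\ldots,\langle a^{k-2w},b\rangle,\;a,\;b\big)\in\{0,1\}^k.
\]
This is the powering construction of \cite{AGHP} with the seed appended.

\begin{lemma}\label{lem:bias}
If $(a,b)$ is uniform, then $G_k(a,b)$ is $k2^{-w}$-biased.
\end{lemma}

\begin{IEEEproof}
Write $c=(c_1,\ldots,c_{k-2w},u,v)\neq0$ with $u,v\in\{0,1\}^w$, and let $P(x)=v+\sum_ic_ix^i$. Then $\langle c,G_k(a,b)\rangle=\langle P(a),b\rangle+\langle u,a\rangle$. If $P$ is the zero polynomial, then $u\ne0$ and this bit is uniform. Otherwise $P$ has at most $k$ roots, and the bit is uniform given any $a$ that is not a root.
\end{IEEEproof}

\begin{lemma}\label{lem:mix}
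Let $X_1,E_1,\ldots,E_{B-1}\in\{0,1\}^k$ be independent, with $X_1$ uniform and each $E_j$ $\lambda$-biased. For fixed strings $c_j$, let $X_{j+1}=X_j+c_j+E_j$. If $f_j:\{0,1\}^k\to[0,b_j]$ has average $\bar f_j$, then
\[
\E\prod_{j=1}^Bf_j(X_j)\ge\prod_{j=1}^B\bar f_j-B\lambda\prod_{j=1}^Bb_j.
\]
\end{lemma}

\begin{IEEEproof}
Work in $L^2$ of the uniform distribution. Let $(P_jg)(x)=\E g(x+c_j+E_j)$, let $\Pi$ be the orthogonal projection onto the constants, and let $D_j$ be multiplication by $f_j$. The characters $(-1)^{\langle c,x\rangle}$ form an orthonormal eigenbasis of both $P_j$ and $\Pi$. Hence $\|P_j\|\le1$ and $\|P_j-\Pi\|\le\lambda$. Also $\|D_j\|\le b_j$.

The left side is the average of the function $D_1P_1D_2\cdots P_{B-1}D_B1$. Replace the operators $P_j$ by $\Pi$ one at a time. Each replacement changes the average by at most $\lambda\prod_jb_j$, and the final value is $\prod_j\bar f_j$.
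\end{IEEEproof}

\section{Discrete memoryless networks}\label{sec:DMN}

A network has a finite set $\Vc$ of nodes and a set $\Sc\subseteq\Vc$ of sources. Each source $s$ has a nonempty set of sinks $\Dc_s\subseteq\Vc\setminus\{s\}$. Every node has a finite input alphabet and a finite output alphabet. The channel is memoryless, with law
\[
p_\alpha(y_{\Vc},z\,|\,x_{\Vc},u),\qquad\alpha\in\Ac.
\]
Here $x_{\Vc}$ and $y_{\Vc}$ are the inputs and outputs of the nodes. The symbols $u$ and $z$ are the action and the observation of the adversary, and they range over finite sets. The index $\alpha$ is fixed and unknown to the nodes, and $\Ac$ may be infinite.

An \emph{attack} $\theta$ consists of an index $\alpha$ and, for each time $i$, a function that selects the action $U_i$ from $Z^{i-1}$. All such functions are allowed. An action may be a jamming symbol, a choice of the nodes to tap next, or both. A randomized adversary is a mixture of attacks, so we do not treat it separately. The model of \cite{JH} is the case in which there is no action, $\alpha$ is a set of nodes, and $Z=Y_\alpha$.

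In a code of blocklength $n$, source $s$ holds a message $M_s\in\{0,1\}^{k_s}$ and a private random variable with finite range. All these variables are independent. At time $i$, each node computes its input from the variables it holds and its outputs before time $i$. After time $n$, each $t\in\Dc_s$ estimates $M_s$ from the variables it holds and its outputs. An \emph{error} occurs if any estimate is wrong. We write $M=(M_s)_{s\in\Sc}$, $k=\sum_sk_s$ and $\Zv=Z^n$. Unless stated otherwise, $M$ is uniform.

\begin{remark}
The encoders in \cite[Sec.~III]{JH} are written as deterministic maps, but the proof there draws a random seed at each source. We make this randomness explicit and claim nothing for deterministic sources. Our results and proofs are unchanged if the other nodes may randomize too. Using bit strings as messages is no restriction: trimming each message set to the largest power of two multiplies the error probability and $I(M;\Zv)$ by at most $2^{|\Sc|}$.
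\end{remark}

For a code and an attack $\theta$, define
\begin{align*}
W_\theta(\zv|m)&\triangleq\Pr(\Zv=\zv\mid M=m),\\
W^\circ_\theta(\zv|m)&\triangleq\Pr(\Zv=\zv\text{ and no error}\mid M=m).
\end{align*}
The \emph{failure probability} of the code is
\[
\phi\triangleq\sup_\theta\Big(1-\sum_{\zv}\min_mW^\circ_\theta(\zv|m)\Big).
\]
To interpret it, fix $\theta$ and let $\nu(\zv)=\min_mW^\circ_\theta(\zv|m)$. When no error occurs, declare a success with probability $\nu(\Zv)/W^\circ_\theta(\Zv|M)$. Success then has the same probability, at least $1-\phi$, for every message. Given success, all sinks are correct and $\Zv$ has the same distribution for every message. In particular, for every attack,
\begin{equation}\label{eq:phi}
\max_m\Pr(\text{error}\mid M=m)\le\phi\qquad\text{and}\qquad d(W_\theta)\le\phi.
\end{equation}

A nonnegative vector $\rv=(r_s)_{s\in\Sc}$ belongs to the weak secrecy region $\Rc^{(w)}$ if, for every $\e>0$ and all large $n$, some code of blocklength $n$ has the following properties.
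\begin{enumerate}
\item[i.] Rates: $k_s\ge n(r_s-\e)$ for every $s\in\Sc$.
\item[ii.] Reliability: $\Pr(\text{error})\le\e$ under every attack.
\item[iii.] Secrecy: $I(M;\Zv)\le\e n$ under every attack.
\end{enumerate}
The strong secrecy region $\Rc^{(s)}$ is defined with $I(M;\Zv)\le\e$ in (iii).

The vector $\rv$ belongs to the \emph{erasure secrecy} region $\Rc^{(e)}$ if, for every $\e>0$, there is a $\gamma>0$ such that for all large $n$ some code satisfies (i) and $\phi\le2^{-\gamma n}$.

If $\Pr(\text{error})\le1/2$, Fano's inequality gives $k_s\le2(n\log|\mathcal Y_t|+1)$, where $\mathcal Y_t$ is the output alphabet of a sink $t\in\Dc_s$. Hence every such code satisfies
\begin{equation}\label{eq:fano}
k\le Cn
\end{equation}
for a constant $C>0$ that depends only on the network. By \eqref{eq:semantic}--\eqref{eq:fano}, erasure secrecy gives $I(M;\Zv)\le Cn2^{-\gamma n}$ for every distribution of $M$, including those that correlate the sources. It therefore implies semantic security with vanishing maximal error, and
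\begin{equation}\label{eq:easy}
\Rc^{(e)}\subseteq\Rc^{(s)}\subseteq\Rc^{(w)}.
\end{equation}

\subsection{Erasure versus weak secrecy}

\begin{theorem}\label{thm:main}
For every network as above, with private randomness at the sources and an adversary that may be active and adaptive,
\[
\Rc^{(e)}=\Rc^{(s)}=\Rc^{(w)}.
\]
\end{theorem}

Appendix~A contains the proof. Its main step is Lemma~\ref{lem:chain} below, which turns a guarantee for uniform messages into one that holds for all messages at once.

We build long codes from consecutive \emph{runs} of shorter ones. The sources choose the messages of all runs in advance, and we call these the run inputs. Each run uses fresh private randomness, and the nodes ignore what they received in earlier runs. Since the channel is memoryless, we have the following \emph{composition property}. Given all run inputs and everything that happened in the first $j-1$ runs, run $j$ is an ordinary execution of its code under an attack $\theta_j$. This attack is determined by the overall attack and by the observations $\zv_1,\ldots,\zv_{j-1}$ from the earlier runs.

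\begin{definition}
A code is $(\ell,\e)$-\emph{bounded} if for every attack $\theta$ there is a distribution $Q_\theta$ such that, with $M$ uniform,
\[
\Pr\big(\text{error, or }W_\theta(\Zv|M)>2^\ell Q_\theta(\Zv)\big)\le\e.
\]
\end{definition}

\begin{lemma}\label{lem:chain}
Consider an $(\ell,\e)$-bounded code of blocklength $n$, where $\e\le1$. Let $B\ge2$ and $w\ge1$ be integers such that $2w\le k_s$ whenever $k_s>0$. Then $B$ runs of this code yield a code of blocklength $Bn$ in which each source with $k_s>0$ sends $(B-1)(k_s-2w)$ bits, and
\[
\phi\le B\e+Bk\,2^{B\ell-w}.
\]
\end{lemma}

\begin{IEEEproof}
Each source $s$ with $k_s>0$ splits its message into strings $m_{s,1},\ldots,m_{s,B-1}$ of length $k_s-2w$. It draws $X_{s,1}\in\{0,1\}^{k_s}$ and seeds $(a_{s,j},b_{s,j})\in\{0,1\}^{2w}$ uniformly and independently, and sets
\begin{equation}\label{eq:walk}
X_{s,j+1}=X_{s,j}+(m_{s,j},0^{2w})+G_{k_s}(a_{s,j},b_{s,j}).
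\end{equation}
The input of run $j$ is $X_j=(X_{s,j})_s$. A sink that recovers $X_{s,j}$ and $X_{s,j+1}$ reads the seed from the last $2w$ bits of their sum, and then finds $m_{s,j}$. So the new code is correct whenever all runs are.

Fix a message tuple $m$. The sources draw their seeds independently, so the joint step $(G_{k_s}(a_{s,j},b_{s,j}))_s$ is $k2^{-w}$-biased by Lemma~\ref{lem:bias}. Thus $X_1,\ldots,X_B$ is a walk as in Lemma~\ref{lem:mix}, with $\lambda=k2^{-w}$.

Now fix an attack and an observation $\zv=(\zv_1,\ldots,\zv_B)$. They determine $\theta_1,\ldots,\theta_B$. Let $b_j=2^\ell Q_{\theta_j}(\zv_j)$ and
\[
f_j(x)=\begin{cases}W^\circ_{\theta_j}(\zv_j|x),&\text{if }W_{\theta_j}(\zv_j|x)\le b_j,\\0,&\text{otherwise.}\end{cases}
\]
Then $0\le f_j\le b_j$. The composition property and Lemma~\ref{lem:mix} give
\begin{align}
\Pr(\Zv=\zv\text{ and no error}\mid M=m)&\ge\E\prod_{j=1}^BW^\circ_{\theta_j}(\zv_j|X_j)\nonumber\\
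&\ge\prod_{j=1}^B\bar f_j-Bk\,2^{B\ell-w}\prod_{j=1}^BQ_{\theta_j}(\zv_j).\label{eq:pointwise}
\end{align}
The right side of \eqref{eq:pointwise} does not depend on $m$, so it also bounds the minimum over $m$ from below.

The $j$th factor of each product depends only on $\zv_1,\ldots,\zv_j$. For every $\zv_1,\ldots,\zv_{j-1}$, boundedness says that $\sum_{\zv_j}\bar f_j\ge1-\e$, and we also have $\sum_{\zv_j}Q_{\theta_j}(\zv_j)=1$. Summing \eqref{eq:pointwise} over $\zv_B$, then over $\zv_{B-1}$, and so on, we obtain
\[
1-\phi\ge(1-\e)^B-Bk\,2^{B\ell-w}.
\]
The claim follows from $(1-\e)^B\ge1-B\e$.
\end{IEEEproof}

The encoder \eqref{eq:walk} does not depend on the channel, and the proof takes no union bound over attacks or messages. This is why the number of attacks plays no role.

\section{Noiseless wiretap networks}\label{sec:wired}

Consider the wiretap networks of \cite{CY}, in the multi-source form of \cite[Sec.~IV]{JH}. Each edge $e$ of an acyclic graph is a noiseless link of capacity $c_e$, each source has a uniform key of unrestricted length, and the adversary reads one set of edges from a given collection. In the vanishing-error model, the signal on $e$ takes at most $2^{nc_e}$ values. In the zero-error model, the sinks never err and the signal on $e$ has entropy at most $nc_e$. A rate is achievable if suitable codes exist for arbitrarily large $n$.

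In \cite{JH}, the weak and strong secrecy regions are shown to agree in the first model. Our construction covers both.

\begin{corollary}
In either model, every rate vector achievable with weak secrecy is approached by codes in which the channel from the messages to each wiretap set has exponentially small disclosure probability. In particular, the zero-error regions under weak and strong secrecy are equal.
\end{corollary}

\begin{IEEEproof}
The construction in Appendix~A needs only one weakly secure code of sufficiently large length and the composition property, so it applies here. The sources compute all run inputs in advance, using fair bits that we include in their keys.

Every point of the walk \eqref{eq:walk} is uniform. Hence each run of the original code receives a uniform input, and its edge signals have their original distribution. Alphabet sizes multiply and entropy is subadditive, so either capacity constraint is preserved. If the original code never errs, neither does the final one. Strong secrecy follows from \eqref{eq:semantic}.
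\end{IEEEproof}

\section{Capacity region: general leakage measures}\label{sec:measures}

We return to the networks of Section~\ref{sec:DMN}. Write $W'\preceq W$ if the channel $W'$ is obtained from $W$ by keeping a subset of the inputs, relabeling them, and passing the output through another channel. This relation is transitive.

\begin{definition}
A \emph{leakage measure} is a function $\Lc$ from channels to $[0,\infty]$ such that $\Lc(W')\le\Lc(W)$ whenever $W'\preceq W$. Its capacity region $\Rc^{\Lc}$ is defined by conditions (i) and (ii), together with $\Lc(W_\theta)\le\e$ for every attack $\theta$.
\end{definition}

No continuity, convexity or additivity is assumed. The definition is meant for criteria that do not fix a message distribution. Mutual information under uniform messages can grow when messages are discarded, and it is covered by Theorem~\ref{thm:main} instead.

For an integer $K\ge2$ and $p\in(0,1/2]$, let $F_{K,p}$ be the channel from $[1:K]$ to $[1:K]\cup\{\bot\}$ given by
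\[
F_{K,p}(j|i)=\begin{cases}p+pK^{-2},&j=i,\\ pK^{-2},&j\in[1:K]\setminus\{i\},\\ 1-p-pK^{-1},&j=\bot.\end{cases}
\]
Its transition matrix on $[1:K]$ is $p(\mathbf I+K^{-2}\mathbf J)$. Further erasures show that $F_{K,p'}\preceq F_{K,p}$ for $p'\le p$.

The \emph{binary erasure wiretap channel} is the network with one source, one sink that receives each transmitted bit, and one eavesdropper that receives each bit independently with probability $1/2$. Its weak secrecy capacity is $1/2$ \cite{Wyner}.

\begin{theorem}[Inner bound]\label{thm:inner}
For a leakage measure $\Lc$ and randomized sources, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Rc^{(w)}\subseteq\Rc^{\Lc}$ for every network.
\item[(b)] $\Rc^{(w)}\subseteq\Rc^{\Lc}$ for the binary erasure wiretap channel.
\item[(c)] $\lim_{K\to\infty}\Lc(F_{K,K^{-c}})=0$ for every $c>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Outer bound]\label{thm:outer}
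For a leakage measure $\Lc$ and randomized sources, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Rc^{\Lc}\subseteq\Rc^{(w)}$ for every network.
\item[(b)] $\Rc^{\Lc}\subseteq\Rc^{(w)}$ for every network with one source, one sink, and a passive adversary that observes one node from a given set.
\item[(c)] For every $p\in(0,1/2]$ there is a $K$ with $\Lc(F_{K,p})>0$.
\end{enumerate}
\end{theorem}

Thus $\Rc^{\Lc}=\Rc^{(w)}$ in every network exactly when both conditions (c) hold. By the conditions (b), the answer is the same if only the networks of \cite{JH} are considered.

\begin{remark}
The conditions are easy to check.
\begin{itemize}
\item Both hold for $d(W)$, for $\max_{P_M}I(M;Z)$, and for the largest total variation distance $v(W)$ between two rows of $W$. On $F_{K,p}$ these are positive and at most $2p\log K$.
\item For $a\in(1,\infty)$, the Sibson information $\max_{P_M}\frac a{a-1}\log\sum_z(\sum_mP_M(m)W(z|m)^a)^{1/a}$ is at least $\log K+\frac a{a-1}\log p$ on $F_{K,p}$. It violates Theorem~\ref{thm:inner}(c) and so costs rate. The same is true of maximal leakage, which is the case $a=\infty$, and of the largest log-likelihood ratio between two rows.
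\item For any $\delta>0$, the measure $\max\{v(W)-\delta,0\}$ violates Theorem~\ref{thm:outer}(c), since $v(F_{K,p})=p$. A constant tolerance therefore enlarges the region of some network. For a single wiretap channel and $\delta<1$, it does not \cite{GW}.
\end{itemize}
\end{remark}

The proofs use two lemmas, which compare the adversary's channel with $F_{K,p}$ from above and from below. A nonnegative matrix with row sums at most one will be used as a randomized map, with the missing probability assigned to $\bot$.

\begin{lemma}\label{lem:above}
Consider a code with $N=2^k\ge2$ message tuples and $d(W_\theta)\le p$ for every attack, where $p\in(0,1/2]$. Let $\eta\in(0,1]$ satisfy $\eta^{|\Sc|}\ge1/N$. Suppose that each source, independently and with probability $\eta$, replaces its message by a uniform one before encoding. Then the error probability grows by at most $|\Sc|\eta$, and under every attack the adversary's new channel $W'$ satisfies $W'\preceq F_{N,p}$.
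\end{lemma}

\begin{IEEEproof}
The first claim is a union bound. The replacement is described by a doubly stochastic $N\times N$ matrix $T$ whose entries are at least $\eta^{|\Sc|}/N\ge N^{-2}$. Splitting $W_\theta$ as in \eqref{eq:split} gives
\[
W'(\zv|m)=(1-p)Q(\zv)+\sum_{m'}p\,T(m,m')\tilde W(\zv|m').
\]
The matrix $T'=T-\mathbf J/(N^2+N)$ is nonnegative, with row sums below one. Since $\mathbf JT=\mathbf J$ and $\mathbf J^2=N\mathbf J$,
\[
p(\mathbf I+N^{-2}\mathbf J)\,T'=pT.
\]
Apply $T'$ to the output of $F_{N,p}$, leaving $\bot$ unchanged. On input $m$, the result is $m'$ with probability $pT(m,m')$, and is $\bot$ with probability $1-p$. Sampling from $\tilde W(\cdot|m')$ in the first case and from $Q$ in the second produces $W'$.
\end{IEEEproof}

\begin{lemma}\label{lem:below}
Let $W$ be a channel with uniform input $M$ and output $Z$, and suppose that $\Pr(\imath(M;Z)>\ell)\ge8p>0$. If $K\ge2$ and $K^4\le p^22^\ell$, then $F_{K,p}\preceq W$.
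\end{lemma}

\begin{IEEEproof}
We select $K$ inputs by the threshold argument of \cite{Shannon57}, and then adjust the transition probabilities exactly.

Let $\Zc_m=\{z:W(z|m)>2^\ell\bar W(z)\}$, so that $\bar W(\Zc_m)\le2^{-\ell}$. The average of $W(\Zc_m|m)$ over $m$ is at least $8p$. Hence $\Gc=\{m:W(\Zc_m|m)\ge4p\}$ contains at least a fraction $4p$ of the inputs. Draw $m_1,\ldots,m_K$ independently and uniformly from $\Gc$. For $i\ne j$,
\[
\E\,W(\Zc_{m_j}|m_i)\le\frac{\E\,\bar W(\Zc_{m_j})}{4p}\le\frac{2^{-\ell}}{4p}\le\frac p{4K^4}.
\]
We can therefore fix a choice with
\begin{equation}\label{eq:cross}
\sum_{i\ne j}W(\Zc_{m_j}|m_i)\le\frac p{4K^2}.
\end{equation}
These inputs are distinct, since a repetition would contribute at least $4p$ to the sum.

The sets $\Bc_j=\Zc_{m_j}\setminus\bigcup_{i\ne j}\Zc_{m_i}$ are disjoint, and $W(\Bc_j|m_j)\ge2p$ by \eqref{eq:cross}. Map an output in $\Bc_j$ to $j$ with probability $2p/W(\Bc_j|m_j)$, and output $\bot$ in all other cases. The transition matrix from $(m_1,\ldots,m_K)$ to $[1:K]$ is then $2p(\mathbf I+\Delta)$, where the entries of $\Delta$ lie in $[0,1/(8K^2)]$.

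By the Neumann series, $(\mathbf I+\Delta)^{-1}=\mathbf I+\Gamma$, where
\[
|\Gamma_{ij}|\le\sum_{t\ge1}K^{t-1}(8K^2)^{-t}\le\frac1{4K^2}.
\]
Let $T=\frac12(\mathbf I+\Gamma)(\mathbf I+K^{-2}\mathbf J)$. The entries of $2T-\mathbf I=K^{-2}\mathbf J+\Gamma+K^{-2}\Gamma\mathbf J$ lie in $[0,2K^{-2}]$. So $T$ is nonnegative, with row sums at most $\frac12(1+2/K)\le1$. Applying $T$ gives the matrix $2p(\mathbf I+\Delta)T=p(\mathbf I+K^{-2}\mathbf J)$, which is that of $F_{K,p}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:inner}}

Clearly (a) implies (b).

\subsubsection{(c) implies (a)}

Let $\rv\in\Rc^{(w)}$. If $\rv=0$, use a code with one message tuple. A channel with one input lies below every channel in the order $\preceq$, so its leakage is zero by (c).

Otherwise fix $0<\e<\min\{1,\max_sr_s\}$, and take the codes given by Theorem~\ref{thm:main}. Their number $N$ of message tuples tends to infinity, and $N\le2^{Cn}$ by \eqref{eq:fano}. With $c=\gamma/C$, every attack satisfies $d(W_\theta)\le2^{-\gamma n}\le N^{-c}$. For large $n$, apply Lemma~\ref{lem:above} with $p=N^{-c}$ and $\eta=\e/(2|\Sc|)$. The rates are unchanged, and the error probability is at most $2^{-\gamma n}+\e/2$. The leakage under every attack is at most $\Lc(F_{N,N^{-c}})$, which tends to zero. Hence $\rv\in\Rc^{\Lc}$.

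\subsubsection{(b) implies (c)}

By (b), the binary erasure wiretap channel has codes of all large lengths $n$ with $k\ge n/2-o(n)$, vanishing error probability, and eavesdropper channels $W_n$ such that $\Lc(W_n)\to0$. We may take the decoders to be deterministic. Fix $c>0$, and choose $0<\delta\le1/160$ with $320\delta<c$.

The binary entropy function satisfies $h(x)\ge4x(1-x)$. So the probability that at most $(1/2-3\delta)n$ bits are erased is at least
\[
2^{-n(1-h(1/2-3\delta))-o(n)}\ge2^{-36\delta^2n-o(n)}.
\]
For an observation $\zv$ with at most this many erasures, let $\Mc(\zv)$ be the set of decoder outputs on the words consistent with $\zv$. For other observations, let $\Mc(\zv)$ be empty. For large $n$,
\[
|\Mc(\zv)|\le2^{(1/2-3\delta)n}\le2^{k-2\delta n}.
\]
The erasure pattern is independent of whether the sink decodes correctly. Hence $\Pr(M\in\Mc(\Zv))\ge2^{-37\delta^2n}$ for large $n$. On the other hand,
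\[
\Pr\big(M\in\Mc(\Zv),\ \imath(M;\Zv)\le\delta n\big)\le\sum_{\zv}|\Mc(\zv)|\,2^{-k}\,2^{\delta n}\,\bar W_n(\zv)\le2^{-\delta n}.
\]
Since $37\delta^2<\delta$, it follows for large $n$ that
\[
\Pr(\imath(M;\Zv)>\delta n)\ge8p_n,\qquad p_n\triangleq2^{-40\delta^2n}.
\]

Given a large $K$, set $n=\lceil8\delta^{-1}\log K\rceil$. Then $p_n^22^{\delta n}\ge2^{\delta n/2}\ge K^4$, and $p_n\ge2^{-40\delta^2}K^{-320\delta}\ge K^{-c}$. Lemma~\ref{lem:below} gives $F_{K,K^{-c}}\preceq F_{K,p_n}\preceq W_n$. Therefore $\Lc(F_{K,K^{-c}})\le\Lc(W_n)\to0$ as $K\to\infty$.

\subsection{Proof of Theorem~\ref{thm:outer}}

Again (a) implies (b).

\subsubsection{(c) implies (a)}

Let $\rv\in\Rc^{\Lc}$ and $0<\delta\le C$. Put $p=\delta/(16C)$, and choose $K$ with $\Lc(F_{K,p})>0$. Fix a positive $\e<\min\{\delta,1/2,\Lc(F_{K,p})\}$. Consider a code from the definition of $\Rc^{\Lc}$ whose length satisfies $K^4\le p^22^{\delta n/2}$.

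Suppose that $I(M;\Zv)>\delta n$ under some attack $\theta$. The information density has mean $I(M;\Zv)$ and is at most $k\le Cn$. Thus
\[
\Pr(\imath(M;\Zv)>\delta n/2)\ge\frac{\delta}{2C}=8p.
\]
Lemma~\ref{lem:below} gives $\Lc(W_\theta)\ge\Lc(F_{K,p})>\e$, a contradiction. So the code satisfies (i)--(iii) with $\delta$ in place of $\e$, and $\rv\in\Rc^{(w)}$.

\subsubsection{(b) implies (c)}

Suppose that, for some $p$, we have $\Lc(F_{K,p})=0$ for all $K$. Take an integer $q\ge1/p$. Consider the network whose source sends a pair $(j,x)\in[1:q]\times\{0,1\}$ at each time. The sink receives $x$. Of $q$ further nodes, the $j$th receives $x$ and the others receive an erasure. The adversary observes one of these $q$ nodes.

For any code, some one of the $q$ nodes receives at least $n/q$ of the bits $X^n$ on average. Its observation satisfies $H(X^n|\Zv)\le n(1-1/q)$. If the code satisfies (ii) and (iii), Fano's inequality gives
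\[
k\le I(M;\Zv)+H(X^n|\Zv)+H(M|X^n)\le\e n+n(1-1/q)+1+\e k.
\]
Hence the weak secrecy capacity is at most $1-1/q$.

Now let the source choose one index $j$ uniformly for the whole block and send $n$ message bits uncoded. This code never errs, and $d(W_\theta)\le1/q\le p$ for every attack. For any $\eta\in(0,1]$ and large $n$, Lemma~\ref{lem:above} turns it into a code with error probability at most $\eta$ and leakage at most $\Lc(F_{2^n,p})=0$. Thus rate one belongs to $\Rc^{\Lc}$ but not to $\Rc^{(w)}$, and (b) fails.

\section{Conclusion}\label{sec:conclusion}

For discrete memoryless networks with randomized sources and jointly hidden messages, weak secrecy can be upgraded to erasure secrecy at no cost in rate. This remains true against adaptive active adversaries without cost constraints. Among measures that are monotone under processing the observation and discarding messages, the channels $F_{K,p}$ determine exactly which ones give the weak secrecy region in every network. That classification concerns all networks at once, and a particular network may admit further measures. We have not tried to optimize the exponent $\gamma$.

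\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\section*{APPENDIX A: Proof of Theorem~\ref{thm:main}}

By \eqref{eq:easy}, it suffices to show that $\Rc^{(w)}\subseteq\Rc^{(e)}$. We apply Lemma~\ref{lem:chain} twice. The first application gives a code with small maximal error. It carries parity bits, which are neither uniform nor unknown to the adversary. The second application gives erasure secrecy.

Fix $\rv\in\Rc^{(w)}$. The case $\rv=0$ is trivial, so assume $\rv\neq0$. Call $s$ \emph{active} if $r_s>0$. Let $R=\sum_sr_s$, let $r_{\min}$ be the least rate of an active source, and fix $0<\delta<r_{\min}$. We construct codes with rates at least $r_s-\delta$ and exponentially small failure probability.

We use the following consequence of the Gilbert--Varshamov bound for linear codes \cite{MWS}. For every $\rho>0$ there is a $\tau\in(0,\rho]$ such that, for all large $N$, some systematic binary code with $N$ information bits and at most $\rho N$ parity bits corrects every pattern of at most $\tau N$ bit errors.

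Choose a large integer $B\ge2$, then a small $\rho\in(0,1/4]$ with its $\tau$, and then a small $\e>0$, so that
\begin{equation}\label{eq:par1}
\frac{(1-1/B)\big(r_s-4B\rho R-(2B+2)\e\big)}{1+4\rho}>r_s-\delta\quad\text{for all active }s,
\end{equation}
and
\begin{equation}\label{eq:par2}
(3\e)^\tau\le1/8,\qquad14\e\le r_{\min}.
\end{equation}

\emph{Step 1: The base code.} Apply the definition of $\Rc^{(w)}$ with $\e^2/4$ in place of $\e$. Fix one of the resulting codes whose length $n$ satisfies
\begin{equation}\label{eq:par3}
n\ge4/\e^2,\qquad2nR\,2^{-\e n}\le\e.
\end{equation}
Keep $k_s=\lfloor n(r_s-\e/2)\rfloor$ message bits at each active source and none at the other sources. Fill the remaining message positions with private fair bits. This increases neither the error probability nor $I(M;\Zv)$. Now $k_s\ge n(r_s-\e)$ for active $s$, and $k\le nR$.

The negative part of $\imath(M;\Zv)$ has mean at most one, because $x\log(1/x)\le1$ on $[0,1]$. Markov's inequality for the positive part gives, under every attack,
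\[
\Pr(\imath(M;\Zv)>\e n)\le\frac{I(M;\Zv)+1}{\e n}\le\frac\e2.
\]
The error probability is also at most $\e/2$. So the base code is $(\e n,\e)$-bounded with $Q_\theta=\bar W_\theta$. We also have, for all $\zv$ and $m$,
\begin{equation}\label{eq:crude}
W_\theta(\zv|m)\le2^k\bar W_\theta(\zv).
\end{equation}
From now on, $n$, $k_s$ and $k$ refer to this fixed code.

\emph{Step 2: An auxiliary code.} Let $w_0=\lceil3\e n\rceil$. By \eqref{eq:par2} and \eqref{eq:par3}, $4w_0\le13\e n\le k_s$ for active $s$. Apply Lemma~\ref{lem:chain} to the base code, with two runs and with $w=w_0$. The resulting auxiliary code has length $2n$ and carries between $k_s/2$ and $k_s$ bits from each active source. Its failure probability is at most $2\e+2k2^{-\e n}\le3\e$. By \eqref{eq:phi}, it errs with probability at most $3\e$ for every message and every attack.

\emph{Step 3: A long code.} Let $L$ be large, and put $L'=\lceil2\rho L\rceil\le L$. Each active source takes a message of $Lk_s$ bits and computes at most $\rho Lk_s$ parity bits with the systematic code above. The message bits are sent in $L$ runs of the base code. The parity bits, padded with zeros, are then sent in $L'$ runs of the auxiliary code. Each sink decodes the systematic code. We claim that this long code is $(\ell,2^{-L})$-bounded, where
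\[
\ell=Ln(\e+2\rho R).
\]

Fix an attack, and let the message $M=(M^{(1)},\ldots,M^{(L)})$ be uniform, where $M^{(j)}$ is the input of base run $j$. Call base run $j$ \emph{bad} if it errs or if
\[
W_{\theta_j}(\Zv_j|M^{(j)})>2^{\e n}\bar W_{\theta_j}(\Zv_j).
\]
Call an auxiliary run bad if it errs.

The input of a base run is uniform and independent of all earlier runs. So, given the earlier runs, it is bad with probability at most $\e$. An auxiliary run is bad with probability at most $3\e$, given its input and the earlier runs. Hence any $t$ specified runs are all bad with probability at most $(3\e)^t$. A union bound over sets of runs and \eqref{eq:par2} give
\begin{equation}\label{eq:bad}
\Pr(\text{more than }\tau L\text{ runs are bad})\le2^{2L}(3\e)^{\tau L}\le2^{-L}.
\end{equation}

Let $\zv'$ denote the observation during all the auxiliary runs. Given $\zv_1,\ldots,\zv_L$, its distribution depends on the message only through the parity bits. These take at most $2^{\rho Lk}$ values. Let $Q'(\zv'|\zv_1,\ldots,\zv_L)$ be the unweighted average of that distribution over these values. For every message, the conditional probability of $\zv'$ is then at most $2^{\rho Lk}Q'(\zv'|\zv_1,\ldots,\zv_L)$. Define the distribution
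\[
Q(\zv)=Q'(\zv'|\zv_1,\ldots,\zv_L)\prod_{j=1}^L\bar W_{\theta_j}(\zv_j).
\]

Suppose that at most $\tau L$ runs are bad. Each sink of $s$ then receives at most $\tau Lk_s$ wrong bits of the codeword of $s$, and so decodes correctly. Let $W$ be the adversary's channel for the long code. Using the composition property, and \eqref{eq:crude} for the bad base runs, we get
\[
W(\Zv|M)\le2^{\e nL+\tau Lk+\rho Lk}\,Q(\Zv)\le2^\ell Q(\Zv).
\]
Together with \eqref{eq:bad}, this proves the claim.

\emph{Step 4: The final code.} Let $w=\lceil B\ell\rceil+L$. Then $2w\le2B\ell+4L\le2B\ell+\e nL$. For active $s$ it follows that
\begin{equation}\label{eq:bits}
Lk_s-2w\ge Ln\big(r_s-4B\rho R-(2B+2)\e\big),
\end{equation}
which is positive by \eqref{eq:par1}. So Lemma~\ref{lem:chain} applies to $B$ runs of the long code. It yields a code of length $n_L=Bn(L+2L')$ in which each active source sends $(B-1)(Lk_s-2w)$ bits, and
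\begin{equation}\label{eq:final}
\phi\le B2^{-L}+BLk\,2^{B\ell-w}\le B(1+Lk)2^{-L}.
\end{equation}

For an arbitrary large blocklength $\tilde n$, take the largest $L$ with $n_L\le\tilde n$, and let all nodes send fixed symbols after time $n_L$. Given the earlier observations, the additional ones are independent of the messages and of the error event. Thus $\phi$ is unchanged.

As $\tilde n\to\infty$, we have $\tilde n/L\to Bn(1+4\rho)\le2Bn$. By \eqref{eq:par1} and \eqref{eq:bits}, the rate of every active source eventually exceeds $r_s-\delta$, and the other sources need no rate. By \eqref{eq:final}, $\phi\le2^{-\gamma\tilde n}$ for all large $\tilde n$, with $\gamma=1/(4Bn)$. Since $\delta$ can be arbitrarily small, $\rv\in\Rc^{(e)}$.

\end{document}
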